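# The sharp light-trapping limit and optimal surfaces for thick solar cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal value of the design problem for rough surfaces in solar cells when the absorber is thick. Its volume per unit area $d$ tends to infinity relative to the wavelength, while $\alpha d$ stays fixed, $\alpha$ being the absorption coefficient. The model is Maxwell's system in three dimensions or its TE reduction in two, with a perfect back mirror and one lossy material of nondispersive index $n$. The surfaces may have any period and any probability law. We assume that the points within a wavelength of the absorber's boundary fill a mean volume $o(d)$ per unit area; in three dimensions this volume is weighted by a power of the mirror's slope. We prove that the optimal absorptance, averaged over a frequency band and a cone of half-angle $\theta_0$, is the band average of $1-e^{-F\alpha d}$. Here $F=4n^2/\sin^2\theta_0$ in three dimensions and $F=\pi n/\sin\theta_0$ in two. The upper bound follows from a logarithmic sum rule for the reflectivity. It is attained in the limit by deep periodic grooves with a cosine profile under an antireflection layer. Gaussian rough surfaces with fixed statistics remain strictly below it.

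**AMS subject classifications:** 35Q61, 35J05, 49Q10, 47B44, 78A45

**Key words:** Optimal design, random rough surface, solar cell, Maxwell's equations, sum rule, light trapping.

## 1 Introduction

A weakly absorbing solar cell collects more light when its interfaces are textured. Bao, Cao, Lin and van Wyk [1] formulated the choice of a random texture as a PDE-constrained optimization problem. Li, Bao, Cao and Lin [10] developed a stochastic gradient method for it, which handles several interfaces, a frequency band or a range of incident angles. That method searches for stationary points within a family of surfaces described by heights and correlation lengths. It does not reveal how small the mean reflectivity can be, which surfaces achieve the minimum, or whether they are random. The last question is also debated in the experimental literature [3].

The usual benchmark is due to Yablonovitch [15]. In statistical ray optics the mean path in the absorber is $Fd$ with $F=4n^2$, or $F=4n^2/\sin^2\theta_0$ for a restricted cone [6]. A Lambertian texture then absorbs about $F\alpha d/(1+F\alpha d)$. Miñano [12] obtained the larger value $1-e^{-F\alpha d}$ as an upper bound for rays; we rely on the account of his work in [7].

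For waves, bounds that are linear in $\alpha$ come from coupled-mode theory [16, 17] or from reciprocity and the local density of states [4]. They can be sharp only for weak absorption. The work closest to ours is that of Collin and Giteau [7]. They recover Miñano's formula from a coupled-mode model with evenly spaced resonances, identical channels and the bulk density of modes, and they leave the design of textures approaching it as a challenge. Causality gives logarithmic sum rules for one channel [13] and for many [8], but these integrate over all frequencies and involve the overall size of the structure. We know of no earlier proof of the exponential bound from the field equations, nor of a proof that their solutions attain it.

We prove both statements for thick cells. More precisely, let $d\to\infty$ with $\alpha d$ fixed, and consider the cells described in Sections 2.1 and 2.2.

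* Every limit $R_\infty$ of the mean reflectivity obeys, at almost every frequency, the sum rule
$$\int \log(1/R_\infty)\,\cos\theta\,d\Omega\le 4\pi n^2\alpha d .$$
The integral runs over the incident directions. In two dimensions the right side is $2\pi n\alpha d$.
* The resulting bound $1-e^{-F\alpha d}$ is attained in the limit by explicit periodic surfaces. It is therefore the optimal value of the design problem. At $F\alpha d=2.5$ it equals $0.918$, while the Lambertian formula gives $0.714$.
* A cell whose absorber contains a flat layer of thickness comparable to $d$ is not optimal. This applies to the Gaussian surfaces of [10]. The gap that we prove is positive but small.

The optimal grooves have depth of order $Fd$, so it matters that $d$ measures the amount of absorbing material. We do not determine the optimum for films of wavelength thickness, such as those computed in [10]. Subwavelength absorbers can exceed the factor $4n^2$ [17].

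Section 2 describes the model and states the main theorem. Section 3 proves the sum rule, and Section 4 constructs the optimal surfaces. In Section 5 we deduce the main theorem and solve two further design problems, including a band-averaged form of Problem (III) of [10].

## 2 Mathematical formulation of the optimal design problems

### 2.1 Mathematical model for the scattering problem

Let $m\in\{2,3\}$ and write $x=(x',x_m)$. Fix $n>1$, $\varepsilon_{\max}\ge n^2$ and a compact interval $I=[k_-,k_+]\subset(0,\infty)$ of positive length. A *cell* consists of a period $\Lambda>0$ and the following objects, all $\Lambda$-periodic in each horizontal variable:

* a Lipschitz function $f$, whose graph is the mirror and bounds $D=\{x_m>f(x')\}$;
* a measurable permittivity $1\le\varepsilon\le\varepsilon_{\max}$ on $D$;
* a nonempty open set $G\subset D$, the absorber, on which $\varepsilon=n^2$.

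We assume that the mirror, $G$ and $\{\varepsilon\ne1\}$ lie below $x_m=b-1$ for some $b$ depending on the cell. Put $Y=(0,\Lambda)^{m-1}$. Volumes and norms are always taken over one period.

At wavenumber $k\in I$ the field $U=(E,H)$ satisfies
$$\operatorname{curl}E=ikH,\qquad \operatorname{curl}H=-ik\Big(\varepsilon+\frac{in\alpha(k)}{k}1_G\Big)E\quad\text{in }D,\qquad \nu\times E=0\quad\text{on }\partial D, \tag{2.1}$$
where $\alpha(k)>0$ is the absorption coefficient. For $m=2$ we take $E=(0,0,u)$ and $H=(H_1,H_2,0)$. Then (2.1) is the Helmholtz problem of [10], with the top permittivity normalized to one.

Set $M=\operatorname{diag}(\varepsilon,1)$ and $\mathcal DU=(i\operatorname{curl}H,-i\operatorname{curl}E)$. With the mirror condition and quasi-momentum $\tau\in[0,2\pi/\Lambda)^{m-1}$, the operator $L=L_\tau=M^{-1}\mathcal D$ is self-adjoint for the norm $\|U\|^2=\int_D\varepsilon|E|^2+|H|^2$. In terms of the orthogonal projection $P_GU=(1_GE,0)$, the system reads
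$$\big(L-i(\alpha/n)P_G-k\big)U=0 .$$

The incident plane wave $U^{\rm in}$ has horizontal wave vector $kp$, where $p\in B=\{p\in\mathbb R^{m-1}:|p|<1\}$ and $|p|=\sin\theta$. It carries unit power, that is, $\cos\theta\int_Y|U^{\rm in}|^2dx'=1$. Above $x_m=b$, the difference $U-U^{\rm in}$ is an outgoing Rayleigh series. We discard the null set of $(k,p)$ for which a diffraction order is grazing.

By the standard Fredholm theory of gratings (cf. [2, 5]), a solution exists. It is unique up to guided modes, which have no propagating orders and satisfy $P_GU=0$. The reflectivity $R$ is the power in the outgoing propagating orders, and Poynting's theorem gives
$$A:=1-R=\frac{2\alpha}{n}\|P_GU\|^2 . \tag{2.2}$$
We write $R(k,p)$ and $A(k,p)$ for the averages over the $m-1$ orthogonal polarizations.

### 2.2 Admissible random surfaces

Let $N=\{x\in\mathbb R^m:\operatorname{dist}(x,\partial G)<1\}$ and define
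$$V=\frac{|G|}{|Y|},\qquad V_\partial=\kappa^{40}\frac{|N|}{|Y|},\qquad \kappa=\begin{cases}1,&m=2,\\ 1+\operatorname{Lip}f,&m=3.\end{cases}$$
The exponent $40$ has not been optimized. Fix a continuous function $a>0$ on $I$. A family of random cells indexed by $d\to\infty$, with $\alpha(k)=a(k)/d$, is *admissible* if
$$\mathbb E[V]\le d+o(d),\qquad \mathbb E[V_\partial]=o(d). \tag{2.3}$$
All quantities are assumed measurable in the sample. The period, the transparent layers and the probability law may depend on $d$, and deterministic cells are included.

If $G$ lies between two Lipschitz graphs, then $|N|/|Y|$ is at most a constant times one plus the sum of their Lipschitz constants. Hence the Karhunen–Loève surfaces of [10], placed around an absorber of mean thickness $d$, form an admissible family. Here the period and the number of terms are fixed, and the statistical parameters may vary with $d$ in the bounded design set of [10]. Where two interfaces cross, the upper one is replaced by their maximum. Condition (2.3) also allows arbitrary dielectric microstructure in surface layers of thickness $o(d)$, provided $\kappa$ stays bounded.

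### 2.3 Optimal design problems

Let $W\ge0$ be a spectral weight with $\int_IW\,dk=1$. Let $s=\sin\theta_0\in(0,1]$ and $B_s=\{|p|<s\}$. For uniform radiance in the cone $\theta<\theta_0$, the mean reflectivity is
$$Q_d=\mathbb E\Big[\int_I\frac{W(k)}{|B_s|}\int_{B_s}R(k,p)\,dp\,dk\Big].$$
Put $\Omega_2=2\pi$, $\Omega_3=4\pi$ and
$$F=\frac{\Omega_mn^{m-1}}{|B_s|}=\begin{cases}\pi n/s,&m=2,\\ 4n^2/s^2,&m=3,\end{cases}\qquad Q^*=\int_IW(k)\,e^{-Fa(k)}dk .$$

**Theorem 2.1.**

(i) Every admissible family satisfies $\liminf_{d\to\infty}Q_d\ge Q^*$.

(ii) There is a deterministic admissible family with $Q_d\to Q^*$. Its absorber lies between the mirror and a second graph. For $m=2$ no other material is used. For $m=3$ the absorber carries one flat, transparent, graded coating.

(iii) Suppose that an admissible family has the following property for some $h>0$:
$$\text{with probability tending to one, } G \text{ contains a layer } \{z_0<x_m<z_0+3hd\}. \tag{2.4}$$
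Then $\liminf_{d\to\infty}Q_d>Q^*$.

The surfaces of [10] described in Section 2.2 satisfy (2.4) for every $h<1/3$.

## 3 The sum rule for the mean reflectivity

**Theorem 3.1.** For an admissible family, let $R_\infty$ be a weak-$*$ limit of $\mathbb E[R]$ in $L^\infty(I\times B)$ along a sequence $d\to\infty$. Then, for almost every $k\in I$,
$$\int_B\log\frac1{R_\infty(k,p)}\,dp\le\Omega_mn^{m-1}a(k). \tag{3.1a}$$
If (2.4) holds, there is $C_0=C_0(h,a,I)$ such that, for each $c\in(0,1)$ and almost every $k$,
$$\int_B\log^+\frac1{R_\infty(k,p)+C_0c^2}\,dp\le\Big(1-\frac{hc}2\Big)\Omega_mn^{m-1}a(k). \tag{3.1b}$$

We first bound a logarithmic integral of the reflectivity by a trace for the lossless cell, and then estimate that trace uniformly in the geometry. Both steps hold at any thickness. Throughout this section $\Phi(t)=-\log(1-t)$, and $C$ depends only on $I$, $n$ and $\varepsilon_{\max}$.

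### 3.1 Reduction to a trace

The first lemma is a version of a classical argument with the characteristic function of Livšic [11].

**Lemma 3.2.** Let $T$ be a bounded operator on a Hilbert space, and let $K$ be a Hilbert–Schmidt operator with $\Gamma:=\frac i2(T-T^*)\ge K^*K$. For $z=k+iy$ with $y>0$, put $X(z)=2\sqrt y\,K(T-z)^{-1}$. Then $\|X(z)\|\le1$ and
$$\int_{\mathbb R}\operatorname{tr}\Phi\big(X^*X(k+iy)\big)\,dk\le4\pi\|K\|_{HS}^2 .$$

*Proof.* Let $S=(T-z)^{-1}$ and $\Theta=1+2iKSK^*$. Since $S-S^*=2iS(\Gamma+y)S^*$,
$$0\le\Theta\Theta^*=1-4KS(\Gamma-K^*K+y)S^*K^*\le1-XX^* .$$
Thus $\|X\|\le1$. The function $\Delta(z)=\det\Theta(z)$ is analytic in the upper half-plane, with $|\Delta|\le1$ and $\operatorname{tr}\Phi(X^*X)\le-2\log|\Delta|$. For $t>y$, subharmonicity gives
$$\int_{\mathbb R}\frac{(t-y)^2}{k^2+(t-y)^2}\log\frac1{|\Delta(k+iy)|}\,dk\le\pi(t-y)\log\frac1{|\Delta(it)|}.$$
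As $t\to\infty$ we have $\Delta(it)=1-2\|K\|_{HS}^2/t+O(t^{-2})$. Monotone convergence completes the proof. $\square$

Fix a cell, a closed interval $J\subset I$ and $0<g\le\min(1,k_-/4)$. Write $J_g=J+[-g,g]$ and
$$\Pi=1_{J_g}(L_\tau),\qquad\gamma=\frac{\max_J\alpha}n,\qquad\delta=\frac{2\gamma}g+1-\frac{\min_J\alpha}{\max_J\alpha}.$$
For given $k$ and $\tau$, let $j$ label the incident channels. A channel is a horizontal wave vector $\xi'\in\tau+\frac{2\pi}\Lambda\mathbb Z^{m-1}$ with $|\xi'|<k$, together with a polarization. Let $U_j$ be the corresponding total field.

**Lemma 3.3.** Let $P\le P_G$ be an orthogonal projection independent of $k$, and put $A_j^P=\frac{2\alpha}n\|PU_j\|^2$. For every $\tau$,
$$\int_J\sum_j\Phi\big((A_j^P-2\delta)_+\big)\,dk\le4\pi\gamma\|P\Pi\|_{HS}^2 . \tag{3.2}$$

*Proof.* We may assume that the right side is finite. Fix $k\in J$ with no grazing order. Let $z=k+iy$ with $y\downarrow0$, and put $\lambda=\alpha(k)/(n\gamma)\le1$.

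We first make $U_j$ square integrable. Let $U_k^{\rm in}$ be its incident wave and $U_k^{\rm out}$ the finite sum of its outgoing propagating waves. Continue these analytically in $k$ as exact vacuum solutions, keeping the horizontal wave vectors fixed. Both $U^{\rm in}_{\bar z}$ and $U^{\rm out}_z$ decay as $x_m\to+\infty$. Take a smooth function $\chi(x_m)$ equal to $0$ below $b$ and to $1$ above $b+1$, and set
$$u=\sqrt\lambda\,\big[U_j+\chi(U^{\rm in}_{\bar z}-U^{\rm in}_k)+\chi(U^{\rm out}_z-U^{\rm out}_k)\big].$$
Then $u\in\operatorname{Dom}L$, $2\gamma\|Pu\|^2=A^P_j$ and $2\gamma\|P_Gu\|^2\le1$. Since $U_j-\chi U_k^{\rm in}-\chi U_k^{\rm out}\in L^2$, direct substitution gives
$$(L-i\lambda\gamma P_G-z)u=-2iy\sqrt\lambda\,\chi U^{\rm in}_{\bar z}+O_{L^2}(y).$$

The function $|U^{\rm in}_{\bar z}|^2$ decays in $x_m$ at the exponential rate $2y/\cos\theta+O(y^2)$. The unit power normalization therefore gives $2y\|\chi U^{\rm in}_{\bar z}\|^2\to1$, and different channels are asymptotically orthogonal. Hence there are orthonormal vectors $\phi_j=\phi_j(y)$ such that
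$$(L-i\lambda\gamma P_G-z)u=\sqrt{2y\lambda}\,(\phi_j+o(1)). \tag{3.3}$$

Applying $1-\Pi$ to (3.3), we get
$$\|(1-\Pi)u\|\le(\gamma/g)\|P_Gu\|+o(1).$$
On $\operatorname{Ran}\Pi$ define $T=\Pi(L-i\gamma P_G)\Pi$ and $K=\sqrt\gamma P\Pi$. They satisfy the hypotheses of Lemma 3.2. Applying $\Pi$ to (3.3), we get
$$(T-z)\Pi u=\sqrt{2y\lambda}\,\Pi(\phi_j+o(1))+i\gamma\Pi P_Gv,\qquad v=(1-\Pi)u-(1-\lambda)P_Gu .$$
If $(T-z)q=i\gamma\Pi P_Gv$, then pairing with $q$ and taking imaginary parts shows that $\|P_Gq\|\le\|v\|$. Consequently
$$\sqrt{A_j^P}\le\|X(z)\Pi\phi_j\|+\sqrt{2\gamma}\,\big(\|v\|+\|(1-\Pi)u\|\big)+o(1)\le\|X(z)\Pi\phi_j\|+\delta+o(1).$$
As $A_j^P\le1$, it follows that $(A_j^P-2\delta)_+\le\liminf_{y\to0}\|X\Pi\phi_j\|^2$. Since $\Phi$ is convex and nonnegative,
$$\sum_j\Phi(\|X\Pi\phi_j\|^2)\le\operatorname{tr}\Phi(X^*X).$$
Fatou's lemma and Lemma 3.2 now give (3.2). $\square$

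### 3.2 Estimate of the trace

We use two facts. First, let $\psi$ be a periodic function and $\sigma(-i\nabla)$ a matrix Fourier multiplier acting on $\tau$-quasi-periodic fields on $Y\times\mathbb R$. Plancherel's formula gives
$$\int\|\sigma(-i\nabla)\psi\|_{HS}^2\,d\tau=\frac{\|\psi\|_{L^2}^2}{2\pi|Y|}\int_{\mathbb R^m}\|\sigma(\xi)\|^2_{HS}\,d\xi . \tag{3.4}$$

Second, by the Weyl–von Neumann theorem [9, Theorem X.2.1], a self-adjoint operator on a separable Hilbert space is diagonal up to an operator of arbitrarily small Hilbert–Schmidt norm. So for any $\epsilon>0$ there is an orthonormal basis $(e_l)$ of $\operatorname{Ran}\Pi$ with
$$(L-\mu_l)e_l=r_l,\qquad\mu_l\in J_g,\qquad\sum_l\|r_l\|^2\le\epsilon . \tag{3.5}$$
We may require $\mu_l\in J_g$ because moving $\mu_l$ to the nearest point of $J_g$ does not increase $\|r_l\|$.

**Lemma 3.4.** $\displaystyle\int\|1_N\Pi\|_{HS}^2\,d\tau\le CV_\partial$.

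*Proof.* Let $\varphi=\exp(-\eta\operatorname{dist}(\cdot,\partial G))$ with $0<\eta\le1$. If $\operatorname{dist}(x,\partial G)<r$, the ball of radius $r+1$ about $x$ contains a unit ball lying in $N$. By Fubini's theorem such points have volume at most $(r+1)^m|N|$. Hence $\|\varphi\|_{L^2}^2\le C\eta^{-m}|N|$. Let $\chi_\beta$ be the Fourier projection onto $|\xi|\le\beta$.

Suppose first that $m=3$. Pull back $E$ and $H$ as one-forms under the volume-preserving bi-Lipschitz map $x\mapsto(x',x_3+f(x'))$. Extend them across $x_3=0$, with $E$ an odd one-form and $H$ an even one. Transport $\varphi$ by the same map and extend it evenly. On $Y\times\mathbb R$ we obtain
$$\mathcal D\tilde e_l=\tilde M(\mu_l\tilde e_l+\tilde r_l),\qquad\kappa^{-2}\le\tilde M\le\varepsilon_{\max}\kappa^2,\qquad|\nabla\varphi|\le\kappa\eta\varphi .$$
The map $e\mapsto\tilde e$ satisfies $\|\tilde e\|_{L^2}^2\le2\kappa^2\|e\|^2$. We use unweighted $L^2$ norms for the transported fields.

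The field $v=\varphi\tilde e_l$ solves $\mathcal Dv=\mu_l\tilde Mv+q$ with $\|q\|\le\kappa\eta\|v\|+C_\kappa\|r_l\|$. The symbol of $\mathcal D$ is Hermitian with eigenvalues $0,\pm|\xi|$. Splitting at $|\xi|=\beta$ therefore gives
$$|\langle\mathcal Dv,v\rangle|\le2\|\mathcal Dv\|\big(\|\chi_\beta v\|+\beta^{-1}\|\mathcal Dv\|\big). \tag{3.6}$$
The left side is at least $\frac12k_-\kappa^{-2}\|v\|^2-\|q\|\|v\|$, and $\|\mathcal Dv\|\le C\kappa^2\|v\|+\|q\|$. Choose $\beta=C_1\kappa^6$ and $\eta=1/(C_1\kappa^3)$ with $C_1$ large. Absorbing the small terms, we find
$$\|v\|^2\le C\kappa^8\|\chi_\beta\varphi\tilde e_l\|^2+C_\kappa\|r_l\|^2 .$$
Also $\|1_Ne_l\|^2\le C\kappa^2\|v\|^2$. Summing over $l$ and letting $\epsilon\to0$ gives $\|1_N\Pi\|_{HS}^2\le C\kappa^{12}\|\chi_\beta\varphi\|_{HS}^2$. By (3.4), the integral of this bound is at most
$$C\kappa^{12}\beta^3\eta^{-3}|N|/|Y|\le CV_\partial .$$

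For $m=2$, take $v=(v_E,v_H)=\varphi e_l$ on $D$ without changing variables. The Dirichlet condition gives $\langle\mathcal Dv,v\rangle=2\operatorname{Re}\langle i\operatorname{curl}v_H,v_E\rangle$. The extension of $v_E$ by zero lies in $H^1$, and $\|\nabla v_E\|\le\|\mathcal Dv\|$. Thus (3.6) holds with $\chi_\beta$ applied to the extension of $v$ by zero. The rest of the argument applies with $\kappa=1$. $\square$

Let $L^0$ be the operator on $Y\times\mathbb R$ with $\varepsilon\equiv n^2$ and no mirror. Put
$$\Pi^0=1_{J_{2g}}(L^0),\qquad P_EU=(E,0),\qquad\psi=\min\big(1,\operatorname{dist}(\cdot,\mathbb R^m\setminus G)\big).$$

**Lemma 3.5.** Let $P=P_G-P'$, where $P'$ is an orthogonal projection whose range consists of electric fields supported in $\{\psi=1\}$. Then
$$\|P\Pi\|_{HS}\le\|(P_E-P')\Pi^0\psi\|_{HS}+Cg^{-1}\|1_N\Pi\|_{HS}.$$

*Proof.* We have $Pe_l=(P_E-P')\psi e_l+(1-\psi)P_Ge_l$, and the last term has norm at most $\|1_Ne_l\|$. Since $\psi$ is Lipschitz and vanishes outside $G$, the field $\psi e_l$ belongs to $\operatorname{Dom}L^0$, and
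$$(L^0-\mu_l)\psi e_l=\psi r_l+M^{-1}[\mathcal D,\psi]e_l .$$
As $|\nabla\psi|\le1_N$ almost everywhere,
$$\|(1-\Pi^0)\psi e_l\|\le g^{-1}(\|r_l\|+C\|1_Ne_l\|).$$
Take $\ell^2$ norms in $l$ and let $\epsilon\to0$. $\square$

### 3.3 Proof of formula (3.1a)

The symbol of $L^0$ has one positive eigenvalue $|\xi|/n$, of multiplicity $m-1$. Half of the energy of each corresponding eigenvector is electric. With the notation $|J|_m=\int_Jk^{m-1}dk$, formula (3.4) yields
$$\int\|P_E\Pi^0\psi\|^2_{HS}\,d\tau\le\frac V{2\pi}\cdot\frac{m-1}2\,\Omega_mn^m|J_{2g}|_m . \tag{3.7}$$
Integrate (3.2) in $\tau$ with $P=P_G$. The operation $\int d\tau\sum_{\xi'}$ becomes $k^{m-1}\int_Bdp$. Averaging over polarizations by convexity, and using Lemmas 3.4 and 3.5, we obtain for every cell
$$\int_J\int_B\Phi\big((A-2\delta)_+\big)\,dp\,k^{m-1}dk\le\max_J\alpha\,\Big[\big(\Omega_mn^{m-1}|J_{2g}|_mV\big)^{1/2}+Cg^{-1}V_\partial^{1/2}\Big]^2 . \tag{3.8}$$

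Fix $t>0$. If $J$ is short enough, then for each $g$ we have $2\delta<t$ for large $d$. Moreover $\Phi((A-t)_+)=\log^+(1/(R+t))$ is a bounded, continuous, convex function of $R\in[0,1]$. Take expectations in (3.8) and use Jensen's inequality. Then let $d\to\infty$, using (2.3) and weak lower semicontinuity, and finally let $g\to0$. The result is
$$\int_J\int_B\log^+\frac1{R_\infty+t}\,dp\,k^{m-1}dk\le\Omega_mn^{m-1}|J|_m\max_Ja .$$
Lebesgue differentiation in $k$, followed by $t\downarrow0$, proves (3.1a).

### 3.4 Proof of formula (3.1b)

Nearly horizontal waves contribute to the trace (3.7), but they are absorbed before they reach the middle of a flat layer. We exploit this through the choice of $P'$.

Let $J=[k_1,k_2]$. On the event in (2.4), let $\Sigma$ be the layer and $\Sigma'$ its middle third. Let $\mathcal Q$ be the projection onto the Fourier orders with $|\xi'|>nk_2\sqrt{1-c^2}$, and put $P'=P_E1_{\Sigma'}\mathcal Q$. Off this event put $P'=0$. Lemma 3.5 applies once $hd\ge1$.

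In $\Sigma$, each such Fourier coefficient $u(x_m)$ of a Cartesian component of $E$ satisfies
$$u''+(n^2k^2-|\xi'|^2+ikn\alpha)u=0,\qquad n^2k^2-|\xi'|^2\le(nk_2c)^2 .$$
Let $0\le\chi\le1$ equal $1$ on $\Sigma'$ and vanish on $\partial\Sigma$, with $|\chi'|\le1/(hd)$. Test the equation with $\chi^2\bar u$ and take the real part. Then test it with $\chi^4\bar u$ and take the imaginary part. With norms over $\Sigma$, this gives
$$\|\chi u'\|\le\Big(nk_2c+\frac2{hd}\Big)\|u\|,\qquad kn\alpha\|\chi^2u\|\le\frac4{hd}\|\chi u'\| .$$
Since $\alpha d=a$, we get $\|\chi^2u\|^2\le C_0c^2\|u\|^2$ for large $d$. Hence the absorptance of channel $j$ exceeds $A_j^P$ by at most $C_0c^2$.

On the other hand,
$$\|(P_E-P')\Pi^0\psi\|_{HS}^2\le\|P_E\Pi^0\psi\|_{HS}^2-\|1_{\Sigma'}P_E\mathcal Q\Pi^01_{\Sigma'}\|_{HS}^2 .$$
Let $\sigma$ be the symbol of $P_E\mathcal Q\Pi^0$, and $\check\sigma$ its inverse Fourier transform in $\xi_m$. The $\tau$-integral of the subtracted term is
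$$\iint(hd-|r|)_+\|\check\sigma(\xi',r)\|^2_{HS}\,dr\,d\xi'=\frac{hd}{2\pi}\int\|\sigma\|_{HS}^2\,d\xi+o(d).$$
As $|J|$ and $g$ tend to zero, the fraction of the shell $\{|\xi|\in nJ_{2g}\}$ retained by $\mathcal Q$ tends to $c$ for $m=3$, and to $\frac2\pi\arcsin c$ for $m=2$. So it exceeds $c/2$ when $|J|$ and $g$ are small.

Thus, on the event in (2.4), inequality (3.8) holds with $A$ replaced by $A-C_0c^2$ and $V$ replaced by $V-hcd/2+o(d)$. The limiting argument of Section 3.3 now gives (3.1b). $\square$

## 4 The optimal surfaces

### 4.1 The construction

For a nonnegative $\rho\in L^1(0,n)$, define the Abel transform
$$\ell_\rho(r)=\int_r^n\frac{2w\rho(w)}{\sqrt{w^2-r^2}}\,dw .$$

**Theorem 4.1.** Suppose that $\rho\ge0$ is integrable, vanishes on $(1,n)$, and satisfies $\int_B\ell_\rho(|p|)\,dp\le\Omega_mn^{m-1}$. Then there is a deterministic admissible family, of the form described in Theorem 2.1(ii), such that
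$$\lim_{d\to\infty}\int_I\int_B\Big(R(k,p)-e^{-a(k)\ell_\rho(|p|)}\Big)_+dp\,dk=0 .$$

Prescribing travel times through an Abel equation goes back to the tautochrone problem, and a similar inversion is used to design absolute optical instruments [14]. Graded antireflection layers and tapered concentrators are also classical.

In this section lengths are measured in units of $d$. The wavenumber becomes $\omega=kd$, and the absorption coefficient becomes $a=a(k)$.

For now let $\rho$ be a strictly positive step function on $(0,n)$, and let $\eta,t>0$ be small. Take the period $2\eta$, with $Y=(-\eta,\eta)^{m-1}$, and define the mirror by
$$f(x')=Z\big(n|x'|_\infty/\eta\big),\qquad Z(w)=-\int_w^n\rho . \tag{4.1}$$
The groove $\mathcal G=\{x'\in Y,\ f(x')<x_m<0\}$ is a polyhedron. Its section at height $Z(w)$ has half-width $\eta w/n$, so
$$\frac{|\mathcal G|}{|Y|}=v(\rho):=\int_0^n(w/n)^{m-1}\rho(w)\,dw .$$

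The absorber fills $\{f<x_m<t\}$. In $t<x_m<2t$ we put $\varepsilon=1+(n^2-1)\vartheta$, where $\vartheta=2-x_m/t$. For $m=3$ this layer is transparent. For $m=2$ we add the imaginary part $na\vartheta/\omega$ to its permittivity. This auxiliary medium will be replaced by a texture of the absorber at the end.

### 4.2 Convergence of the reflectivity

Let $\xi^0=(p/n,-\sqrt{1-|p|^2/n^2})$ be the refracted direction.

**Lemma 4.2.** There is $C=C(\rho,n)$ such that the following holds for small $\eta$ and almost every $(p,x')\in B\times Y$. The billiard ray entering $\mathcal G$ at $(x',0)$ in the direction $\xi^0$ returns to $x_m=0$ after finitely many reflections, all at interior points of faces. Its length is at least
$$\ell_{\rho,\eta}(|p|):=\int_{|p|+C\eta}^n\frac{2w\rho(w)\,dw}{\sqrt{w^2-(|p|-C\eta)_+^2}} .$$

*Proof.* Close $\mathcal G$ with a reflecting lid. The billiard map preserves a finite measure, and the rays that meet an edge form a null set. Poincaré recurrence to the lid gives the first assertion.

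The inner normal of each face of the groove has vertical component in $(0,C\eta)$. So each reflection increases the component $\xi_m$ of the unit direction, by at most $C\eta$. In particular the ray first descends and then ascends. Define $w$ along the ray by $x_m=Z(w)$.

On a step where $\rho=\rho_i$, the groove agrees with a cone whose apex $x^*$ lies on the axis, and $x-x^*=(x',\rho_iw)$. The quantity $|(x-x^*)\wedge\xi|$ is constant in free flight. It is also preserved by reflections, because the normals are orthogonal to $x-x^*$. Moreover
$$\rho_i^{-1}|(x-x^*)\wedge\xi|=w|\xi'|+O(\eta).$$
The ray visits each of the finitely many steps at most twice, and initially $w|\xi'|=|p|$. Hence $\big|w|\xi'|-|p|\big|\le C\eta$ along the whole ray.

At the reflection where $\xi_m$ first becomes nonnegative, $|\xi_m|\le C\eta$. There $w\le|p|+C\eta$, after enlarging $C$. Every higher level is therefore crossed twice, with
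$$\xi_m^2\le1-(|p|-C\eta)_+^2/w^2 .$$
The length element is $\rho\,dw/|\xi_m|$, and the bound follows. $\square$

**Lemma 4.3.** Fix $\rho$, $\eta$ and $t$. For almost every $p\in B$, every $a>0$ and each incident polarization,
$$\liminf_{\omega\to\infty}(1-R)\ge e^{-C_pt}\big(1-e^{-a\ell_{\rho,\eta}(|p|)}\big),$$
where $C_p$ depends only on $p$, $a$ and $n$.

*Proof.* Take a sequence realizing the lower limit. We pass to subsequences freely.

*Step 1: weak limits.* By the energy identity, $2an\int_{f<x_m<t}|E|^2\le1-R\le1$. Let $\Xi$ be the countable set of directions obtained from $\xi^0$ by reflections in the faces. We may assume that
$$\sqrt{2n}\,E\,e^{-i\omega n\xi\cdot x}\rightharpoonup v_\xi\quad\text{in }L^2(\{x'\in Y,\ f<x_m<t\})$$
for each $\xi\in\Xi$. By the Riemann–Lebesgue lemma, the functions $v_\xi e^{i\omega n\xi\cdot x}$ are asymptotically orthogonal. Bessel's inequality gives
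$$\lim(1-R)\ge a\sum_{\xi\in\Xi}\int_{\mathcal G}|v_\xi|^2dx . \tag{4.2}$$

*Step 2: transport.* In the absorber, $\Delta E+(\omega^2n^2+i\omega na)E=0$. Conjugate this equation by $e^{i\omega n\xi\cdot x}$, divide by $\omega$, and pass to the limit in distributions. We obtain
$$2\,\xi\cdot\nabla v_\xi+av_\xi=0 . \tag{4.3}$$
Let $\mathcal R$ be the reflection in a face, with linear part $\mathcal R_0$. In a small ball about an interior point of that face, extend $E$ by $-\mathcal R_0E(\mathcal Rx)$. The extension solves the same Helmholtz equation, so its weak limit satisfies (4.3) across the face. Behind the face, this limit has modulus $|v_{\mathcal R_0\xi}(\mathcal Rx)|$, because the constant phase factors converge along a subsequence.

Consequently, along almost every billiard ray starting in the direction $\xi^0$, the quantity $|v_\xi(x)|^2$ is continuous at reflections and decays at the rate $a$ per unit length.

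*Step 3: the inflow.* The medium is stratified in $x_m>0$, so the Fourier orders decouple there. Fix an order $l\in\mathbb Z^{m-1}$. Its horizontal wave vector is $\omega q$, where $q=p+\pi l/(\eta\omega)\to p$. Let $\tilde\varepsilon$ be the complex permittivity. For each polarization, the tangential electric and magnetic components $\mathsf e,\mathsf h$ satisfy
$$\mathsf e'=i\omega\mathsf P\mathsf h,\qquad\mathsf h'=i\omega\mathsf Q\mathsf e,\qquad(\mathsf P,\mathsf Q)=(1,\tilde\varepsilon-|q|^2)\ \text{ or }\ (1-|q|^2/\tilde\varepsilon,\tilde\varepsilon).$$
Let $\zeta=(\mathsf Q/\mathsf P)^{1/4}$, computed with $\varepsilon$ in place of $\tilde\varepsilon$. For large $\omega$ it is positive and Lipschitz. Put $c_\pm=(\zeta\mathsf e\pm\mathsf h/\zeta)/\sqrt2$. The upward flux per unit area is $|c_+|^2-|c_-|^2$, and
$$c_\pm'=\pm i\omega\sqrt{\varepsilon-|q|^2}\,c_\pm+b_\pm c_\pm+\tilde b_\pm c_\mp\quad\text{on }(0,2t).$$
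The coefficients $b_\pm,\tilde b_\pm$ are bounded and converge uniformly as $\omega\to\infty$. The term $\zeta'/\zeta$ enters only $\tilde b_\pm$, so $|b_\pm|\le C_p/4$ with $C_p$ independent of $\rho,\eta,t$.

At $x_m=2t$ we have $|c_+|^2\le1/|Y|$, because $R\le1$. There the sum of $|c_-|^2$ over polarizations is $1/|Y|$ for $l=0$, and zero otherwise. Remove the rapid phases by setting
$$\hat c_\pm=c_\pm\exp\Big(\mp i\omega\int_0^{x_m}\sqrt{\varepsilon-|q|^2}\Big).$$
By Gronwall's inequality these functions are bounded and equi-Lipschitz, so we may assume that they converge uniformly. The coupling terms oscillate and vanish in the limit by the Riemann–Lebesgue lemma. The limit thus solves $\hat c_-'=b_-\hat c_-$. It is zero for $l\ne0$, while for $l=0$ it satisfies $\sum|\hat c_-(0)|^2\ge e^{-C_pt}/|Y|$.

In $0<x_m<t$, up to $O(1/\omega)$, the coefficients $c_-$ and $c_+$ multiply the field vectors of downward and upward plane waves of unit flux. The upward waves contribute nothing to $v_{\xi^0}$. Hence $v_{\xi^0}$ is independent of $x'$ in this layer, and
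$$|v_{\xi^0}(x',0)|^2\,|\xi^0_m|\ge e^{-C_pt}/|Y| .$$

*Step 4: summation.* Map an entry point $x'$ and an arclength $r$ to the position and direction of the ray before it leaves $\mathcal G$. This map into $\mathcal G\times\Xi$ is injective, because rays can be retraced. It is locally affine with Jacobian $|\xi_m^0|$. By Steps 2 and 3 and Lemma 4.2, the right side of (4.2) is at least
$$\frac{e^{-C_pt}}{|Y|}\int_Y\int_0^{\ell_{\rho,\eta}(|p|)}ae^{-ar}\,dr\,dx' .$$
This is the asserted bound. $\square$

**Proof of Theorem 4.1.** Since $\int_{|p|<w}2w(w^2-|p|^2)^{-1/2}dp=\Omega_mw^{m-1}$, the hypothesis says that $v(\rho)\le1$. Choose positive step functions $\rho_i\to\rho$ in $L^1(0,n)$ and almost everywhere. Then $v(\rho_i)\to v(\rho)$, and $\liminf\ell_{\rho_i}\ge\ell_\rho$ by Fatou's lemma. Also $\ell_{\rho_i,\eta}\to\ell_{\rho_i}$ as $\eta\to0$.

Given $\epsilon>0$, choose $i$ large, then $\eta$ small, and then $t\le\epsilon$ small. By Lemma 4.3 and Fatou's lemma, we can arrange that $v(\rho_i)+2t\le1+\epsilon$ and
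$$\limsup_{d\to\infty}\int_I\int_B\big(R-e^{-a\ell_\rho}\big)_+dp\,dk<\epsilon . \tag{4.4}$$
For $m=3$, these cells are dilations of a fixed polyhedral structure. In the original units $V\le(1+\epsilon)d$ and $V_\partial=O(1)$.

For $m=2$, remove the graded layer and let the absorber extend up to the sawtooth
$$x_2=t+2t\operatorname{dist}\big(jx_1/(2\eta),\mathbb Z\big),\qquad j\in\mathbb N .$$
At fixed $d$, the complex permittivity converges weak-$*$ to that of the auxiliary medium as $j\to\infty$. By Rellich's theorem, the variational operators on $H^1$ of the truncated cell converge in norm.

The limiting operator is Fredholm of index zero. It is injective, since the energy identity forces a homogeneous solution to vanish in the lossy region $\{f<x_2<2t\}$, and hence everywhere. So $R$ converges for almost every $(k,p)$, and (4.4) persists if $j=j(d)$ is large enough. These cells have $V\le(1+\epsilon)d$ and $V_\partial\le\epsilon d+O(1)$.

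In both dimensions, letting $\epsilon\to0$ sufficiently slowly as $d\to\infty$ gives the required family. $\square$

## 5 Solution of the design problems

All the optimal profiles below come from the identity
$$\rho_q(w)=\frac{1_{w<q}}{\pi\sqrt{q^2-w^2}}\quad\Longrightarrow\quad\ell_{\rho_q}(r)=1_{r<q}. \tag{5.1}$$

**Proof of Theorem 2.1.** Take a sequence along which $Q_d$ tends to its lower limit and $\mathbb E[R]$ converges weak-$*$ to some $R_\infty$. Since $R_\infty\le1$, Jensen's inequality and (3.1a) give
$$\frac1{|B_s|}\int_{B_s}R_\infty\,dp\ge\exp\Big(-\frac1{|B_s|}\int_B\log\frac1{R_\infty}\,dp\Big)\ge e^{-Fa(k)} .$$
This proves (i). Under (2.4), the same argument with (3.1b) gives
$$\frac1{|B_s|}\int_{B_s}R_\infty\,dp\ge e^{-Fa}\Big(1+\frac{hcFa}2\Big)-C_0c^2 .$$
For small fixed $c$, the right side exceeds $e^{-Fa}$ uniformly on $I$, which proves (iii). Finally, apply Theorem 4.1 with $\rho=F\rho_s$. By (5.1) it gives $\limsup Q_d\le Q^*$, and (ii) follows from (i). $\square$

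The limiting profile in (ii) is explicit. A funnel of negligible volume first narrows the period by the factor $s/n$. Below it, the width at depth $y$ is proportional to
$$\cos\frac{\pi y}{Fd},\qquad0\le y\le\frac{Fd}2 .$$
This profile depends neither on $\alpha(k)$ nor on $W$, so it is optimal across the whole band.

In the two examples, $a$ is constant on $I$. The *optimal value* is the minimum, over admissible families, of the lower limit of the objective as $d\to\infty$.

**Example 1.** Let the radiance $\mathcal I(|p|)\ge0$ be bounded, nonincreasing and not almost everywhere zero. Consider the objective $\mathbb E\int_I\int_BW\mathcal IR\,dp\,dk$. Define $\lambda>0$ by
$$\int_B\log^+(\mathcal I/\lambda)\,dp=\Omega_mn^{m-1}a .$$
Then the optimal value is $\int_B\min(\mathcal I,\lambda)\,dp$.

Indeed, $\mathcal IR+\lambda\log(1/R)$ is minimized over $R\in(0,1]$ at $R=\min(1,\lambda/\mathcal I)$. Together with (3.1a), this gives the lower bound. The function $\ell=a^{-1}\log^+(\mathcal I/\lambda)$ is bounded and nonincreasing, so it is a positive superposition of the indicators in (5.1), with finite total weight. Theorem 4.1 then attains the bound.

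**Example 2.** Let $m=2$ and $s=\sin\theta_0<1$. Averaging Problem (III) of [10] over the band gives the objective
$$\mathbb E\int_IW\int_{-\theta_0}^{\theta_0}R\,d\theta\,dk .$$
If $\pi na\ge s^3/(1-s^2)$, its optimal value is
$$2s\lambda,\qquad\lambda=e^{1-\pi na/s}\,\frac{(1-s)^{(1-s)/(2s)}}{(1+s)^{(1+s)/(2s)}} .$$
For the range $\theta_0=\pi/12$ used in [10], the condition holds whenever $\pi na\ge0.019$.

To see this, note that $d\theta=(1-p^2)^{-1/2}dp$ and
$$\log\lambda=-\frac{\pi na}s-\frac1{4s}\int_{-s}^s\log(1-p^2)\,dp .$$
Jensen's inequality and (3.1a) give the lower bound $2s\lambda$. Equality corresponds to $R=\lambda\sqrt{1-p^2}=:e^{-a\ell(|p|)}$ on $|p|<s$, and $\int_{-s}^s\ell(|p|)\,dp=2\pi n$. By (5.1), $\ell\,1_{r<s}=\ell_\rho$ for the integrable function $\rho$ supported in $(0,s)$ with
$$\pi\rho(w)=\frac{\ell(s)}{\sqrt{s^2-w^2}}-\int_w^s\frac{\ell'(q)\,dq}{\sqrt{q^2-w^2}}\ge\frac{\pi n/s}{\sqrt{s^2-w^2}}-\frac{\sqrt{s^2-w^2}}{a(1-s^2)}\ge0 .$$
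Here we used $a\ell'(q)=q/(1-q^2)$, and the fact that the increasing function $\ell$ has mean $\pi n/s$ on $(0,s)$. Theorem 4.1 therefore attains the value $2s\lambda$.
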